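# BOUNDED PERCEPTION AND THE PRICE OF MYOPIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT:

In Schlag's model of bounded perception, an individual learns a conjunction over $r$ attributes from positive examples, seeing one attribute of each. He then waits for an opportunity that he knows to be safe. Selecting attributes by hill-climbing is optimal under independence, but not in general. We ask how many more rounds hill-climbing needs to reach a small regret when the attributes are arbitrarily dependent.

The answer turns on the individual's attitude to waiting. If his cost of waiting is convex, he needs at most six times the optimal number of rounds. If he discounts, the worst-case factor is of order exactly $r/\ln r$.

We also show that Schlag's long-run rule for dividing attention survives arbitrary dependence, provided that no unseen value is more than $(1+\sqrt5)/2$ times as likely as the seen one. This constant is best possible.

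## 1. INTRODUCTION:

An individual who can inspect only one feature of each example must decide where to look. The simplest rule is to look where he would if the current example were the last. Schlag [1991] studied this hill-climbing rule for an individual who learns a conjunction and afterwards acts only when success is certain. He proved the rule optimal when both the examples and the prior on conjunctions are independent over attributes, and he gave a dependent example in which it is not. Without independence he showed that the rule learns eventually, but gave no rate.

His individual wants to act as early as possible. This wish appears in three forms: the stated goal is the expected time of the decision, the motivation is discounting, and the quantity analyzed is the probability of using the first opportunity. Since the outcome of learning is random, these are different objectives, and each has its own hill-climbing rule. We ask whether the difference matters for the speed of learning.

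For an individual who plans ahead it hardly does. One explicit number, computed from the distribution of the examples, determines the optimal speed within a factor 1.7 under all three objectives (theorem 1).

For a hill-climber it matters a great deal. If he minimizes the expected waiting time, or any convex cost of waiting, he is at most six times slower than the optimum. This holds for any number of attributes and any priors with full support (theorem 2). Under an arbitrary cost of waiting he is $O(r/\ln r)$ times slower (theorem 3). That order is attained for every discount factor, and in particular by the rule Schlag analyzed (theorem 4). Discounting makes a person risk seeking about the date of a reward (see DeJarnette et al. [2020]), whereas a convex cost makes him risk averse or neutral. It is the latter attitude that makes myopia cheap.

Finally, we find the sharp bound on the odds of unseen values under which Schlag's long-run frequencies of attention persist (theorem 5). Related work is discussed in section 7.

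## 2. THE MODEL:

The set of items is $\Omega=\{0,1\}^r$. A concept is a subcube of $\Omega$: some attributes are fixed and the others are free. The random item $X$ has distribution $\mu$, and the true concept $Q$ has distribution $q$. Both have full support, and $q_0$ is the smallest value of $q$. No independence over attributes is assumed.

In each of $n$ rounds the individual specifies an attribute. He sees its value in a fresh item drawn from $\mu$ conditioned on $Q$. A rule $T$ for these specifications is a *tree*. An attribute is *contradicted* once both of its values have been seen.

After the history $h$, the items known to be positive form the *safe set* $A(h)$. It consists of the items all of whose attribute values have been seen. The individual is then shown independent items with distribution $\mu$ and acts on the first one in $A(h)$. His waiting time $N\in\{1,2,\dots\}$ is geometric with parameter $\mu(A(h))$.

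A *cost of waiting* is a nondecreasing, nonconstant function $d(N)$. We assume that its expectation $\ell(p)$ under the parameter $p>0$ is finite, and put $\ell(0)=\sup d$. Then $\ell$ is strictly decreasing. The main examples are:

- The expected waiting time: $d(N)=N$ and $\ell(p)=1/p$.
- Discounting with factor $\delta\in[0,1)$: $d(N)=1-\delta^{N-1}$ and $\ell(p)=1-p/(1-\delta+\delta p)$. The case $\delta=0$ is Schlag's criterion $EV$.

The *regret* after $n$ rounds is $E[\ell(\mu(A(h)))-\ell(\mu(Q))]$. Put $e_n(T)=P(A(h)\ne Q)$. As there are finitely many concepts, the regret is at least a positive constant times $e_n(T)$. If every attribute is specified on every path, it is also at most a constant times $e_n(T)$.

A tree is *regular* if it specifies each attribute once in the first $r$ rounds, and from then on specifies uncontradicted attributes until none is left. As in Schlag [1991], a regular tree is *locally optimal* if each choice after round $r$ would minimize the expected cost were that round the last. Ties are broken arbitrarily.

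Let $n_T(\varepsilon)$ be the number of rounds that $T$ needs to bring the regret down to $\varepsilon$. Let $n^*(\varepsilon)$ be its minimum over all trees, regular or not. The *price of myopia* of a locally optimal tree is
$$\pi(T)=\limsup_{\varepsilon\to0}\ n_T(\varepsilon)/n^*(\varepsilon).$$

**Odds.** Fix a concept $A\ne\Omega$, and let $I(A)$ be its set of fixed attributes. For $S\subseteq I(A)$, reverse the values that $A$ prescribes on $S$, and let $w_S$ be the probability of the resulting concept divided by $\mu(A)$. For $J\subseteq I(A)$, let $A^J$ be the concept obtained by freeing $J$. Then
$$W(J):=\mu(A^J)/\mu(A)=\sum_{S\subseteq J}w_S .$$
We write $J-i$ and $J+i$ for removing and adding an element. If $Q=A^J$, an observation of $i\in J$ yields the value excluded by $A$ with probability
$$\theta_{J,i}=1-W(J-i)/W(J).$$
Put $a_{J,i}=-\ln(1-\theta_{J,i})$. For singletons we write $w_i$, $\theta_i=w_i/(1+w_i)$ and $a_i=\ln(1+w_i)$. All these numbers depend on $A$. Define
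$$D(A)=\sum_{i\in I(A)}\frac1{a_i},\qquad D=\max_{x\in\Omega}D(\{x\})=\max_{x\in\Omega}\sum_{i=1}^r\frac1{\ln(1+\mu(x^i)/\mu(x))},$$
where $x^i$ is $x$ with attribute $i$ reversed.

**LEMMA 1:**

(a) $\theta_{J,i}\ge w_i/W(J)$ and $\sum_{i\in J}\theta_{J,i}\ge1-1/W(J)$.

(b) $D(A)\le D$, $\ \sum_{i\in I(A)}1/\theta_i\le D+r$, and $r\le D\ln2$.

(c) Conditioned on any concept, each value of a free attribute has probability at least $1/(1+D)$.

**PROOF:**

(a) We have $W(J)\theta_{J,i}=\sum_{i\in S\subseteq J}w_S$. Summing over $i$ counts each nonempty $S\subseteq J$ at least once.

(b) The number $w_i$ is the mean of $\mu(X^i)/\mu(X)$ given $X\in A$. Since $1/\ln(1+w)$ is convex, Jensen's inequality gives $D(A)\le D$. Next, $1/\theta_i=1+1/w_i\le1+1/a_i$. At a most likely item every $w_i$ is at most 1, so $D\ge r/\ln2$.

(c) The probability equals $\theta_i$ for the half of the concept on which the attribute $i$ takes its other value, and $1/\theta_i\le1+D$.

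\* \* \* \*

## 3. GLOBALLY OPTIMAL TREES:

**THEOREM 1:**

For every cost of waiting, as $\varepsilon\to0$,
$$(D-o(1))\ln(1/\varepsilon)\le n^*(\varepsilon)\le(D+r+o(1))\ln(1/\varepsilon).$$

Since $D+r<1.7D$, the optimal speed is essentially determined by the odds between neighboring items.

We first set up the accounting used throughout. A history of a regular tree is *open* if it has length at least $r$ and $A=A(h)\ne\Omega$. For nonempty $J\subseteq I(A)$ put
$$L_J=-\ln P(h\mid Q=A^J),\qquad M=M(h)=\min_J L_J .$$
Thus $M$ measures the evidence against the larger concept that fits the data best. It is nonnegative and never decreases along a path.

Let $Z$ be the set of contradicted attributes. Let $s(j)$ be the first value seen for attribute $j$, and $t_j$ the number of times it was seen. Extend the notation to $j\in Z$ by $a_{J,j}=-\ln P(X(j)=s(j)\mid X\in A^J)$. Then
$$L_J=\sum_{j\in Z\cup J}t_j\,a_{J,j}+O(1).\tag{1}$$
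The last term accounts for the contradictions and lies in $[0,r\ln(1+D)]$ by lemma 1(c). Unless stated otherwise, implied constants may depend on $\mu$, $q$ and $d$, but not on the history.

A *stage* is a maximal run of rounds after round $r$ in which no contradiction occurs. We write $\Delta$ for the increase of $M$ during a stage.

**LEMMA 2:**

Let $T$ be regular, and let $M_n$ be the least value of $M$ on its open histories of length $n\ge r$. Then
$$q_0e^{-M_n}\le e_n(T)\le(2n)^re^{-M_n}.$$
If every stage of every open history has at most $\tau\Delta+b$ rounds, then $n\le\tau M_n+r(b+2)$. Whenever $n\le\tau M_n+O(1)$, we have $n_T(\varepsilon)\le(\tau+o(1))\ln(1/\varepsilon)$.

**PROOF:**

The probability $e_n(T)$ is the sum of $\sum_Jq(A^J)e^{-L_J}$ over the open histories of length $n$. Such a history is determined by $s$ and the rounds in which the attributes are contradicted, so there are at most $(2n)^r$ of them. Each consists of $r$ initial rounds, fewer than $r$ contradictions and at most $r$ stages, whose increases $\Delta$ sum to at most $M(h)$. The last claim follows from the upper bound on $e_n(T)$.

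\* \* \* \*

**PROOF of theorem 1:**

Let $x$ attain $D$, and take odds at $A=\{x\}$. In any tree, follow for $n$ rounds the path on which all observations agree with $x$. Some attribute $i$ is specified at most $n/(Da_i)$ times. If $Q=A^{\{i\}}$, this path has probability at least $e^{-n/D}$ and ends with $A(h)\ne Q$. Hence $e_n\ge q_0e^{-n/D}$, which gives the lower bound.

For the upper bound, lemma 1(a) gives, for every $A$ and every nonempty $J$,
$$\sum_{i\in J}\frac{a_{J,i}}{\theta_i}\ge\sum_{i\in J}\theta_{J,i}\Big(1+\frac1{w_i}\Big)\ge1-\frac1{W(J)}+\frac{|J|}{W(J)}\ge1 .$$
Within a stage, always specify an attribute minimizing $k_i\theta_i$, where $k_i$ counts the specifications of $i$ in that stage. Let $y$ be this minimum at the end of the stage. Then $k_i\le y/\theta_i+1$, and every $L_J$ has risen by at least $y$. So the stage has at most $(D+r)\Delta+r$ rounds, and lemma 2 applies.

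\* \* \* \*

## 4. LOCALLY OPTIMAL TREES:

At an open history, contradicting $i\in I(A)$ would lower the expected cost by
$$c_i=\ell(\mu(A))-\ell((1+w_i)\mu(A))>0 .$$
If $i$ is specified, the joint probability of the history and this contradiction is
$$P_i=\sum_{J\ni i}q(A^J)e^{-L_J}\theta_{J,i}.$$
A locally optimal tree therefore specifies an attribute that maximizes $c_iP_i$.

Let $\gamma$ be the least ratio $c_j/c_i$ over all $A$ and all $i,j\in I(A)$. Put $\beta=\ln\big(10(1+D)/(\gamma q_0)\big)$, and call $J$ *live* if $L_J\le M+\beta$.

**LEMMA 3:**

If a locally optimal tree specifies $i$ at an open history, then $P_i\ge10e^{-M-\beta}$, and live sets supply at least $9/10$ of $P_i$.

**PROOF:**

Take $J$ with $L_J=M$ and $j\in J$. By lemma 1(c), $P_i\ge\gamma P_j\ge\gamma q_0e^{-M}/(1+D)=10e^{-M-\beta}$. The sets that are not live supply at most $e^{-M-\beta}$.

\* \* \* \*

If $X$ is independent over attributes, then $a_{J,i}=-\ln P(X(i)=s(i))$ throughout. Lemma 3 then gives $n\le DM+O(1)$, so $\pi(T)=1$ for every cost. The distinction drawn below is thus invisible under independence.

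**THEOREM 2:**

If $d$ is convex, then $\pi(T)\le6$ for all $r$, $\mu$, $q$ and every locally optimal tree $T$. Moreover, for all $n\ge r$,
$$e_n(T)\le\big(200\,n\,(1+D)^4/q_0^2\big)^r\,e^{-n/(6D)}.$$

The proof separates two kinds of alternatives to $A$. Against a concept not much more likely than $A$, observing any of its newly freed attributes is reasonably effective. Against a much more likely concept some observation is effective, and convexity keeps the individual from straying far from it.

**PROOF:**

Write $d(N)=d(1)+\sum_{k\ge1}b_k(N-k)^+$ with $b_k\ge0$. If $N$ is geometric with mean $m$, then $E(N-k)^+=m(1-1/m)^k$, which is convex in $m\ge1$. Hence $f(m)=\ell(1/m)$ is increasing and convex.

With $m=1/\mu(A)$ we have $c_i=f(m)-f((1-\theta_i)m)$. This is an increasing concave function of $\theta_i$ that vanishes at 0. Therefore
$$c_j/c_i\ge\min\{1,\theta_j/\theta_i\}\ge\theta_j\qquad(i,j\in I(A)).\tag{2}$$
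In particular $\gamma\ge1/(1+D)$.

Consider a stage in which $M$ rises from $M'$ to $M'+\Delta$. Call a round that specifies $i$ *light* if some live $J\ni i$ has $W(J)\le2$, and *heavy* otherwise.

*Light rounds.* Take the last light round that specifies $i$, and its set $J$. By lemma 1(a), $a_{J,i}\ge w_i/2\ge a_i/2$. The number $L_J$ began the stage at $M'$ or above and is now at most $M'+\Delta+\beta$. So at most $2(\Delta+\beta)/a_i$ earlier rounds of the stage specified $i$. Summing over $i$, there are at most $2D(\Delta+\beta)+r$ light rounds.

*Heavy rounds.* Put
$$\Phi=\sum_{J:\,W(J)>2}q(A^J)e^{-L_J},$$
and let $\Phi_j$ be the part of $P_j$ supplied by these sets. A round that specifies $j$ lowers $\Phi$ by exactly $\Phi_j$. In a heavy round that specifies $i$, lemma 3 and (2) give, for every $j\in I(A)$,
$$\Phi_i\ge0.9P_i\ge0.9\,\theta_jP_j\ge0.9\,\theta_j\Phi_j .$$
By lemma 1(a) and (b),
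$$\Phi/2\le\sum_j\Phi_j\le(D+r)\Phi_i/0.9\le2D\,\Phi_i .$$
So each heavy round multiplies $\Phi$ by at most $e^{-1/(4D)}$. At the start of the stage $\Phi\le e^{-M'}$. Before the last heavy round some set with $W(J)>2$ is live, so $\Phi\ge q_0e^{-M'-\Delta-\beta}\ge e^{-M'-\Delta-2\beta}$. Hence there are at most $4D(\Delta+2\beta)+1$ heavy rounds.

The stage has at most $6D\Delta+10D\beta+r+1$ rounds. Since $r+3\le2D\beta$, lemma 2 gives $n\le6D(M_n+2r\beta)$. Both claims now follow from lemma 2, theorem 1 and $e^\beta\le10(1+D)^2/q_0$.

\* \* \* \*

Without convexity we have the following bound.

**THEOREM 3:**

For every cost of waiting and every locally optimal tree,
$$\pi(T)\le1+\frac{4(r+1)}{\ln(r+1)} .$$

**PROOF:**

Put $y=\sqrt{1+D}$ and $H=y^2/\ln y$, so that $H\ge2y$. We claim that if $i$ lies in a live set $J$ with $|J|\ge2$, then
$$t_i\le2HM+O(1).\tag{3}$$

Let $\theta=\theta_{J,i}$. If $\theta\ge1/(2y)$, then (3) follows from $t_i\theta\le L_J\le M+\beta$. Assume therefore that $\theta<1/(2y)$. Since $L_J\le L_{J-i}+\beta$, equation (1) gives
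$$t_i\theta\le\sum_{j\in Z\cup(J-i)}t_j\,(a_{J-i,j}-a_{J,j})+O(1).\tag{4}$$

Fix $j$, and put $p=e^{-a_{J,j}}$ and $p'=e^{-a_{J-i,j}}$. The concept $A^{J-i}$ has probability $1-\theta$ within $A^J$, so $1-p\ge(1-\theta)(1-p')$. Hence $p-p'\le\theta(1-p')\le2\theta(1-p)$, and
$$a_{J-i,j}-a_{J,j}\le(p-p')/p'\le2\theta(1-p)/p' .$$
If $p\ge1/y$, then $p'\ge p-\theta\ge1/(2y)$ and $1-p\le a_{J,j}$. If $p<1/y$, then $a_{J,j}\ge\ln y$, and $p'\ge1/y^2$ by lemma 1(c). In both cases $(1-p)/p'\le Ha_{J,j}$. The right side of (4) is thus at most $2\theta HL_J+O(1)$. As $\theta\ge1/(1+D)$, this proves (3).

By lemma 3, the attribute $i$ specified at an open history lies in a live set. The rounds in which $\{i\}$ itself is live are counted like the light rounds above, and number at most $D(\Delta+\beta)+r$ per stage. By (3), there are at most $2rHM+O(1)$ other rounds. So every open history of length $n$ satisfies
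$$n\le(D+2rH)M+O(1).\tag{5}$$
Hence $\pi(T)\le1+4r(1+1/D)/\ln(1+D)$, and $D\ge r$ gives the result.

\* \* \* \*

The next lemma tells when an attribute receives no more attention than its own singleton requires. At a given safe set put
$$\sigma_J=\sum_{j\in J}a_{J,j}/a_j ,$$
and call $J$ *short* if $|J|\ge2$ and $\sigma_J\le1$.

**LEMMA 4:**

Fix an infinite path of a locally optimal tree, with final safe set $A\ne\Omega$, and let $k\in I(A)$. Suppose that one of the following holds:

- No short set contains $k$.
- Some attribute $i$ lies in every short set $J\ni k$ and satisfies $c_i\theta_{J,i}>c_k\theta_{J,k}$ for each of them.

Then $t_ka_k=M+O(1)$ along the path, with a constant that may depend on the path.

**PROOF:**

After the last contradiction, $L_J=\sum_{j\in J}t_ja_{J,j}+O(1)$. The singletons give $t_ja_j\ge M-O(1)$, and so $L_J\ge\sigma_JM-O(1)$. By (5), $M\to\infty$. Sets with $\sigma_J>1$ therefore supply $o(e^{-M})$ to $P_k$.

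Suppose that $k$ is specified. The short sets, if there are any, supply at most $\rho c_iP_i\le\rho c_kP_k$ to $c_kP_k$, for a fixed $\rho<1$. By lemma 3, in late rounds the singleton $\{k\}$ must supply at least a positive constant times $e^{-M}$. So $t_ka_k\le M+O(1)$ whenever $k$ is specified. This persists between specifications because $M$ does not decrease.

\* \* \* \*

## 5. COUNTEREXAMPLE to theorem 2 when the individual discounts:

**THEOREM 4:**

There is an absolute constant $c>0$ with the following property. For every discount factor $\delta\in[0,1)$ and all sufficiently large $r$, there is a distribution $\mu$ such that
$$\pi(T)\ge c\,r/\ln r$$
for every prior $q$ and every locally optimal tree $T$.

So the order in theorem 3 is exact, even for a uniform prior on concepts.

The construction uses *decoys*, attributes that would be very valuable to contradict. After one late contradiction, the alternatives that fit best are ones under which a decoy almost never shows its other value. Ordinary attributes would test these alternatives quickly, but the discounting individual prefers the long shots.

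**PROOF:**

*Step 1: the distribution.* Let $R=\lfloor(r-1)/5\rfloor$ and $\lambda=10^6$. Single out an attribute $z$, and let $I$ be the set of the others. Form $R$ disjoint *blocks* in $I$, each consisting of one decoy and a *core* of four attributes. All attributes in $I$ other than decoys, including those left over, are *ordinary*. A subset of $I$ with at least two elements is *mixed* if no block contains it. For $S\subseteq I$ define $u(S)$ as follows.

| $S$ | $u(S)$ |
|---|---|
| empty | $1$ |
| one ordinary attribute | $255$ |
| 2, 3 or 4 attributes of one core | $R$, $R^2$ or $7R$, respectively |
| a subset of a block that contains its decoy | $100R$ |
| mixed, with 2 elements | $\lambda R$ |
| mixed, with $m\ge3$ elements | $\lambda^mR^2$ |

Let $v=u$, except that $v(G)=R^2$ for each block $G$. Identify an item with its set of ones. Give $S$ the weight $v(S)$ and $S+z$ the weight $Ru(S)$, and normalize to obtain $\mu$. Write $U(J)$ and $V(J)$ for the sums of $u$ and $v$ over the subsets of $J$.

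In steps 1 and 2, $R$ is large and the symbols $O$ and $o$ refer to $R\to\infty$.

Let $G$ be a block with core $K$, and let $k\in K$. Direct summation gives
$$U(K)=4R^2+13R+1021,\qquad U(K-k)=R^2+3R+766,$$
$$U(G)=U(K)+1600R,\qquad V(G)=U(G)+R^2-100R,\qquad U(G-k)=R^2+O(R).$$
If $J$ contains no block, then $V(J)=U(J)$. In general $U\le V\le\frac54U$, since each block in $J$ adds at most $R^2$ to $V-U$ and at least $4R^2$ to $U$.

Next,
$$U(J)\ge5000\,V(J-k)\qquad\text{for mixed }J\text{ and }k\in J.\tag{6}$$
Indeed, let $S\subseteq J-k$. If $S+k$ is mixed, then $v(S)\le10^{-4}u(S+k)$. The remaining sets $S$ contribute 1 to $V(J-k)$ if $|J|=2$, and at most $16R^2$ otherwise. In both cases this is at most $10^{-4}u(J)$.

Finally, $D=O(R)$ with an absolute constant. Since $1/\ln(1+w)\le1+1/w$, it suffices to bound $\sum_j\mu(x)/\mu(x^j)$. Let $S=x\cap I$.

- Reversing $z$ gives a ratio of at most $R$.
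- Adding $j$ to $S$ gives a ratio of at most 1 if $S$ is empty or $S+j$ is mixed. There are at most four other additions, each with ratio at most $R$.
- Removing an element gives the ratio $\lambda$ if $|S|\ge7$. Otherwise there are at most six removals, each with ratio at most $\lambda^6R$.

*Step 2: two safe sets.* Let $A_0$ consist of the zero item, and let $A_1=A_0^{\{z\}}$. We consider only histories with $s=0$. Put $\Lambda=\ln(1+R)$. For $J\subseteq I$:

- At $A_0$, $W(J)=V(J)$ and $W(J+z)=V(J)+RU(J)$. In particular $a_z=\Lambda$.
- At $A_1$, $W(J)=(V(J)+RU(J))/(1+R)$ and $a_{J,z}=\ln(1+RU(J)/V(J))$.

At both safe sets, $w_k=255$ for ordinary $k$ and $w_i=100R$ for decoys $i$. By (6),
$$a_{J,k}\ge\ln5000>\tfrac32a_k\qquad\text{for mixed }J\text{ and ordinary }k\in J.\tag{7}$$

With $p=\mu(A)$, discounting gives
$$c_j=\frac{(1-\delta)\,p\,w_j}{(1-\delta+\delta p)(1-\delta+\delta p(1+w_j))}.$$
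At $A_0$ and $A_1$ we have $p(1+w_j)\to0$. So $c_i/c_k\ge R/4$ for a decoy $i$ and an ordinary $k$. If $i\in J\subseteq G$, lemma 1(a) gives $\theta_{J,i}\ge100R/V(G)\ge16/R$. Therefore
$$c_i\theta_{J,i}\ge2c_k\theta_{J,k}\qquad\text{if }J\subseteq G\text{ contains the decoy }i\text{ and an ordinary }k.\tag{8}$$

At $A_0$, no short set contains $z$. To see this, consider $J+z$ with $J\subseteq I$ nonempty. If $J$ contains no block, then $z$ contributes exactly 1 to $\sigma_{J+z}$ and the other terms are positive. Otherwise $z$ contributes $1-o(1)$, and an ordinary element of $J$ contributes at least $1/4-o(1)$.

At $A_0$, every short set that contains an ordinary attribute lies in a block and contains its decoy. Mixed sets are excluded by (7). For two or three attributes of a core, $a_{J,k}\to\infty$. For a whole core, $U(K)>4U(K-k)$ gives $\sigma_K>4\ln4/\ln256=1$.

At $A_1$, a block $G=K+i$ has $a_{G,z}=\Lambda-\ln(5/4)+o(1)$, and $a_{G,k}=\ln4+O(1/R)$ for $k\in K$. Also $W(G)-W(K)\le1601R$. Since $\ln(5/4)>1/5$,
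$$a_{G,z}+\Lambda\sum_{k\in K}\frac{a_{G,k}}{\ln256}\le2\Lambda-\frac15,\qquad a_{G,i}\le\frac{500}R.\tag{9}$$

*Step 3: a late contradiction.* Now fix $R$, $q$ and $T$. On the path where only zeros are seen, lemma 4 and (8) give
$$t_z\Lambda=M+O(1),\qquad t_k\ln256=M+O(1)\quad\text{for ordinary }k.$$
Let $t$ be a large integer. Follow this path until $z$ is specified with $t_z=t$, at which point $M=t\Lambda+O(1)$. Let that observation be 1, and let all later observations be 0. The safe set becomes $A_1$. The implied constants below do not depend on $t$.

From the contradiction on, every nonempty $J\subseteq I$ that is not a block satisfies
$$L_J\ge2t\Lambda-O(1).\tag{10}$$
If $J$ contains no block, then $a_{J,z}=\Lambda$ and the other coefficients in (1) are the same at $A_0$ and $A_1$. So the contradiction raises $L_J$ by at least $t\Lambda$, from a value of at least $t\Lambda-O(1)$. If $J$ properly contains a block, then $a_{J,z}\ge\Lambda/2$, and by (7) one ordinary attribute contributes at least $\frac32t\Lambda-O(1)$ to (1).

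Let $h'$ be the first history on the new path with $M>2t\Lambda-t/10$. It exists by (5), and for large $t$ it includes the contradiction. Between the contradiction and $h'$, sets other than blocks supply only $O(e^{-t/10})\,e^{-M}$ to each $P_j$, by (10).

Suppose an ordinary $k$ were specified in this period. If $k$ belongs to a block with decoy $i$, then (8) shows that this block supplies at most $\frac12c_iP_i\le\frac12c_kP_k$ to $c_kP_k$. In any case $P_k=O(e^{-t/10})\,e^{-M}$, which contradicts lemma 3 for large $t$.

So the counts of the ordinary attributes are unchanged at $h'$. By (1) and (9), each block $G$ with decoy $i$ satisfies
$$2t\Lambda-\frac t{10}<L_G(h')\le2t\Lambda-\frac t5+\frac{500\,t_i}R+O(1).$$
For large $t$, each of the $R$ decoys has thus been specified at least $Rt/6000$ times. Hence $h'$ has length at least $R^2t/6000$.

Given a large $n$, choose $t=\lfloor6000n/R^2\rfloor+1$. The history of length $n$ on this path precedes $h'$, so
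$$M_n\le2t\Lambda\le12000\,n\Lambda/R^2+2\Lambda .$$
By lemma 2, $n_T(\varepsilon)\ge(1-o(1))R^2\ln(1/\varepsilon)/(12000\Lambda)$ as $\varepsilon\to0$. Theorem 1 and the bound $D+r=O(R)$ from step 1 complete the proof.

\* \* \* \*

## 6. ASYMPTOTIC BEHAVIOR of locally optimal trees:

Under independence, theorem 6 of Schlag [1991] shows that an uncontradicted attribute $i$ receives a long-run share of attention inversely proportional to $-\ln P(X(i)=s(i))$. In general the counterpart of this number is $a_i$. Let $\varphi=(1+\sqrt5)/2$.

**THEOREM 5:**

Let the cost of waiting and the prior $q$ be arbitrary. Consider an infinite path of a locally optimal tree, with final safe set $A\ne\Omega$.

(i) If $w_i\le\varphi$ for all $i\in I(A)$, then after $n$ rounds on this path
$$t_i=\frac n{a_iD(A)}+O(1)\qquad(i\in I(A)).$$

(ii) For every $w>\varphi$ there is an example with $r=2$ and $w_1,w_2\le w$ in which $t_i/n$ does not converge to $1/(a_iD(A))$.

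Part (i) places no restriction on the interactions $w_S$ with $|S|\ge2$. However strong they are, they do not affect the shares. The reason is the following inequality.

**LEMMA 5:**

If $|J|\ge2$ and $w_i\le\varphi$ for all $i\in J$, then $\sigma_J>1$.

**PROOF:**

Put $g(x)=-\ln(1-x)$, $k=|J|$, $W_1=1+\sum_{i\in J}w_i$ and $x_i=w_i/W_1$. Note that $a_i\le2\ln\varphi<0.963$. We first show that
$$\sigma^0:=\sum_{i\in J}g(x_i)/a_i\ge1 .$$

The function $w/\ln(1+w)=\int_0^1(1+w)^y\,dy$ is concave. On $[0,\varphi]$ it therefore lies above its chord $1+\kappa w$, where $\kappa=1/(2\ln\varphi)-1/\varphi\in(0,1)$. Thus
$$g(x_i)/a_i\ge(\kappa+1/w_i)\,g(w_i/W_1).$$
For fixed $W_1$, the right side is a power series in $w_i$ with nonnegative coefficients, hence convex. Let $1/b$ be the mean of the $w_i$, so that $b\ge1/\varphi$. Jensen's inequality gives
$$\sigma^0\ge k\,(b+\kappa)\ln\frac{b+k}{b+k-1}=k\int_{k-1}^k\frac{b+\kappa}{b+y}\,dy .$$
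The integrand increases with $b$ because $y\ge1>\kappa$. So
$$\sigma^0\ge\frac1{2\ln\varphi}\cdot k\ln\frac{k+1/\varphi}{k-1+1/\varphi}.$$
For $k=2$ the second factor equals $2\ln\varphi$. For $k=3$ it exceeds $0.97$. For $k\ge4$ it is at least $k/(k-\frac12+1/\varphi)>0.97$. Hence $\sigma^0\ge1$.

Now include the interactions. Let $\xi=W_1/W(J)$, which is less than 1 by full support. Then $\theta_{J,i}=\xi x_i+y_i$, where $y_i\ge0$ collects the sets $S\ni i$ with $|S|\ge2$. Each such set is counted at least twice, so $\sum y_i\ge2(1-\xi)$.

We have $x_i\le\theta_i\le1/\varphi$. On $(0,1/\varphi]$ the function $g(x)/x^2$ decreases: with $w=x/(1-x)\le\varphi$, this amounts to $w\le2\ln(1+w)$. Together with $g'\ge1$, this gives $g(\theta_{J,i})\ge\xi^2g(x_i)+y_i$. Since $a_i<1$,
$$\sigma_J\ge\xi^2\sigma^0+2(1-\xi)\ge1+(1-\xi)^2>1 .$$

\* \* \* \*

**PROOF of theorem 5:**

(i) By lemma 5 there are no short sets. Lemma 4 gives $t_i=M/a_i+O(1)$ for all $i\in I(A)$. Summing, $n=D(A)M+O(1)$.

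(ii) Let $A=\{(0,0)\}$ and $J=\{1,2\}$. At $w_1=w_2=w$ and $w_J=0$, the inequality $\sigma_J<1$ reads $(1+2w)^2<(1+w)^3$. This is equivalent to $w^2>w+1$, which holds. By continuity, $\sigma_J<1$ still holds with $w_1=w$, with $w_2$ slightly smaller, and with $w_J$ small and positive.

Then $c_1>c_2$ and $\theta_{J,1}>\theta_{J,2}$. On the path of zeros, lemma 4 gives $t_2a_2=M+O(1)$. From $L_J\ge M$ we obtain
$$t_1\ge\Big(\frac1{a_1}+\frac{1-\sigma_J}{a_{J,1}}\Big)M-O(1).$$
Hence $\liminf t_1a_1/(t_2a_2)>1$.

\* \* \* \*

## 7. DISCUSSION:

The model, the safe set, locally optimal trees and the formula for the one-round gain (for $\delta=0$) are due to Schlag [1991]. Theorems 2 to 4 above replace his qualitative persistence result by worst-case rates of the exact order. Theorem 5 carries his frequencies over to dependent examples. The same limit on perception was later studied as "restricted focus of attention" by Ben-David and Dichterman [1993] and Birkendorf et al. [1998]. They ask which classes can be learned, not how a myopic Bayesian performs.

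The closest results on myopia under correlation concern linear Gaussian models. Liang, Mu and Syrgkanis [2018] show that with non-redundant sources, myopic acquisition is generically optimal after finitely many periods, whatever the payoff function. They point out that this independence of payoffs relies on normality. Theorems 2 and 4 show how far it fails in Schlag's setting, where the payoff function decides between a bounded and an almost linear loss. Liang and Mu [2018] find traps in which myopic learners settle on inferior sources. In theorem 4 no uncontradicted attribute is abandoned, and the loss comes from the division of attention among them. Mussmann [2026] bounds the approximation ratio of the myopic rule in Bayesian linear regression.

Measuring progress by the evidence against the best-fitting alternative goes back to Chernoff [1959]. In that tradition, Kartik, Nayyar and Mitra [2019] design deterministic rules with optimal error exponents. Gan, Jia and Li [2021] design greedy rules whose approximation factors depend on the number of hypotheses and on their separation. Those rules are built for the purpose, whereas ours is dictated by the individual's own one-round payoff. The diminishing returns assumed by Golovin and Krause [2011] are not available here, since $\mu(A^J)$ is supermodular in $J$ and $q$ is arbitrary. Our count of heavy rounds is a potential argument of the kind used by Littlestone and Warmuth [1994].

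What is particular to Schlag's model is that one distribution determines both how easily a concept is detected and how much it is worth. Lemma 1(a) and inequality (2) express the two sides of this link, and together they give a constant that does not depend on $r$.

We have not determined the best constant in theorem 2, and the constant obtained in theorem 4 is very small. The price of myopia as defined here concerns small regrets, so the comparison with the optimum over short learning phases remains open.

## REFERENCES to related papers:

Ben-David S., Dichterman E., "Learning with Restricted Focus of Attention", Proc. 6th Conf. on Computational Learning Theory, 287-296 (1993).

Birkendorf A., Dichterman E., Jackson J., Klasner N., Simon H. U., "On Restricted-Focus-of-Attention Learnability of Boolean Functions", Machine Learning 30, 89-123 (1998).

Chernoff H., "Sequential Design of Experiments", Ann. Math. Statist. 30, 755-770 (1959).

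DeJarnette P., Dillenberger D., Gottlieb D., Ortoleva P., "Time Lotteries and Stochastic Impatience", Econometrica 88, 619-656 (2020).

Gan K., Jia S., Li A., "Greedy Approximation Algorithms for Active Sequential Hypothesis Testing", arXiv:2103.04250 (2021).

Golovin D., Krause A., "Adaptive Submodularity: Theory and Applications in Active Learning and Stochastic Optimization", J. Artificial Intelligence Research 42, 427-486 (2011).

Kartik D., Nayyar A., Mitra U., "Fixed-horizon Active Hypothesis Testing", arXiv:1911.06912 (2019).

Liang A., Mu X., "Overabundant Information and Learning Traps", arXiv:1805.08134 (2018).

Liang A., Mu X., Syrgkanis V., "Optimal and Myopic Information Acquisition", arXiv:1703.06367 (2018).

Littlestone N., Warmuth M., "The Weighted Majority Algorithm", Information and Computation 108, 212-261 (1994).

Mussmann S., "The Approximation Ratio for the Risk of Myopic Bayesian Active Learning for Linear Regression", arXiv:2607.06642 (2026).

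Schlag K., "Bounded Perception and Learning how to Decide", Discussion Paper 972, Center for Mathematical Studies in Economics and Management Science, Northwestern University (1991).
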